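\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Is}{I_{\mathrm{s}}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{A subdivision axiom for the interaction index\\ of multichoice games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridaoui, Grabisch and Labreuche derived an interaction index for multichoice games from six axioms: linearity, null criterion, invariance, symmetry, efficiency and recursivity. We characterize the same index by their invariance axiom, a calibration on the multiples of one unanimity game, and a new subdivision axiom. The new axiom asks that the index of a game be determined by the total index of the pieces obtained by refining the levels. The result holds for one coalition on one lattice, and the attributes may have different numbers of levels. We also show that linearity and subdivision alone single out the linear combinations of interaction indices of a common order, exactly when each top level divides a power of the refinement factor. Lastly, for indices with prescribed values on certain basic games, we find the best constant in a stability estimate for the subdivision equation.
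\end{abstract}

\section{Introduction}

In Multicriteria Decision Analysis (MCDA), a numerical model of preferences is commonly summarized by the importance of each criterion and the interaction within each group of criteria. When the attributes take finitely many values, the model is a multichoice game \citep{hsra93}. \citet{rgl18} introduced an interaction index for such games and derived it from six axioms. The journal version of their work \citep{rgl20} treats a signed and an absolute index, and \citet{rgl18b} give an index of the Banzhaf type.

These six axioms ask a good deal. Linearity is assumed from the start. Efficiency prescribes a particular formula for the total importance. Recursivity involves models with fewer criteria than the one under study. Symmetry needs attributes with equally many levels, so that shorter scales have to be padded.

Our purpose is to obtain the index without any of these four axioms. The levels of an attribute usually come from a discretization, and a finer one could have been chosen. If we refine the levels and evaluate the new alternatives by rounding, the refined model falls into pieces, each of which is a game on the original lattice. We require that the total index of the pieces determine the index of the game, without saying how. Together with the invariance axiom of \citet{rgl18} and a calibration on the multiples of one unanimity game, this characterizes the index (Theorem~\ref{th:main}). The theorem concerns a single coalition on a single lattice, allows unequal numbers of levels, and needs no continuity or monotonicity. Our axioms are not a subset of the original ones, and some new axiom is unavoidable: on a fixed set of at least two criteria with at least three levels, only the null axiom can be removed from the original list (Proposition~\ref{pr:six}).

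Section~\ref{s:pre} fixes the notation. Section~\ref{s:known} recalls earlier axiomatizations, and Section~\ref{s:six} examines the independence of the six axioms. The main result is in Section~\ref{s:main}. Section~\ref{s:lin} describes the linear indices that satisfy the subdivision axiom, under a divisibility condition which turns out to be necessary. Section~\ref{s:stab} deals with restricted classes of games and with stability, and Section~\ref{s:round} with other ways of rounding and the Choquet integral.

\section{Preliminaries}\label{s:pre}

The set of criteria is $N=\{1,\ldots,n\}$, and the sizes of sets $A,S,T,\ldots$ are written $a,s,t,\ldots$ Attribute $i$ has the levels $L_i=\{0,\ldots,k_i\}$ with $k_i\ge1$, and $L=L_1\times\cdots\times L_n$. We write $x_A$ for the restriction of $x$ to $A$, $x_{-i}$ for $x_{N\setminus i}$, and $1_A$ for the indicator vector of $A$. Integer parts of vectors and inequalities between vectors, strict or not, are understood in every coordinate. We put $[r]=\{0,\ldots,r-1\}$ and $\alpha^+=\max(\alpha,0)$.

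A \emph{multichoice game} is a function $v:L\to\R$ with $v(0_N)=0$. These games form a vector space $\cG(L)$, and classical games correspond to $k_1=\cdots=k_n=1$. For a nonempty $T\subseteq N$ and $x\in L$ with $x_T<k_T$, the derivative of $v$ is
\[
\Delta_Tv(x)=\sum_{A\subseteq T}(-1)^{t-a}v(x+1_A).
\]
Criterion $i$ is \emph{null} for $v$ if $\Delta_iv=0$. The game is \emph{strictly increasing} if $\Delta_iv>0$ everywhere, for every $i$.

\medskip

Throughout, $T$ is a nonempty coalition, and
\[
M=N\setminus T,\qquad m=n-t,\qquad \Pi_T=\prod_{l\in M}k_l .
\]
Let $\mu:2^T\to\R$ satisfy $\mu(\emptyset)=0$, and let $c\in\prod_{i\in T}\{1,\ldots,k_i\}$. The \emph{step game} $\mu_c\in\cG(L)$ is given by
\[
\mu_c(x)=\mu(\{i\in T: x_i\ge c_i\}).
\]
Its derivative $\Delta_T\mu_c(x)$ equals $d(\mu):=\sum_{A\subseteq T}(-1)^{t-a}\mu(A)$ if $x_T=c-1_T$, and $0$ otherwise. The \emph{unanimity game} $u_c$ is the step game equal to $1$ if $x_T\ge c$ and to $0$ otherwise. We write $u_T$ for $u_{1_T}$. A game is called \emph{basic} (for $T$) if it is a step game or if some criterion of $T$ is null for it.

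\section{Earlier axiomatizations of interaction}\label{s:known}

\subsection{Classical games}

The Shapley interaction index of a classical game $v$ is
\[
I^v_{Sh}(T)=\sum_{S\subseteq M}\frac{s!\,(m-s)!}{(m+1)!}\,\Delta_Tv(1_S).
\]
\citet{grro99} characterized it by linearity, symmetry, efficiency, a dummy axiom and a recursive axiom. \citet{fkm06} replaced the recursion by a consistency axiom for partnerships, while keeping symmetry and efficiency. In the spirit of \citet{you85}, \citet{psz20} use monotonicity in place of linearity for the Banzhaf interaction index.

Our method has two precedents. \citet{ham01} characterized the Shapley value by iterating a linear transformation of games on a fixed player set, with a continuity axiom to pass to the limit. Our transformation is different, and it produces only finitely many games from a given one. For classical games and refinement factor $2$, it takes all restrictions and contractions. It is therefore akin to the Hopf power maps and inverse riffle shuffles studied by \citet{dpr14}, where a composition rule like (\ref{eq:comp}) below holds and the eigenvalues are powers of an integer.

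\subsection{Multichoice games}

Let $\zeta(x)$ and $\kappa(x)$ be the numbers of $l\in M$ with $x_l=0$ and with $x_l=k_l$, respectively. For any $g:\R\to\R$ with $g(0)=0$, set
\begin{equation}\label{eq:Ig}
I_g^v(T)=\sum_{\substack{x\in L\\ x_T<k_T}}\omega(x_M)\,g\big(\Delta_Tv(x)\big),
\qquad
\omega(x_M)=\frac{\zeta(x)!\,\kappa(x)!}{(\zeta(x)+\kappa(x)+1)!}.
\end{equation}
When $g$ is the identity, the sum over $x_T$ telescopes and gives
\begin{equation}\label{eq:Is}
\Is^v(T)=\sum_{x_M}\omega(x_M)\sum_{A\subseteq T}(-1)^{t-a}v(k_A,0_{T\setminus A},x_M).
\end{equation}
If all $k_i$ are equal to $k$, this is the index of \citet{rgl18}. For unequal $k_i$ we use (\ref{eq:Is}) as it stands, whereas they first duplicate top levels, which changes the weights.

Their axioms assume a common $k$. They bear on an index defined for the games on $N$ and on its nonempty subsets, and we write them for $N$.
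\begin{itemize}
\item Linearity (L): $I^v(T)$ is linear in $v$.
\item Null axiom (N): $I^v(T)=0$ if some $i\in T$ is null for $v$.
\item Invariance (I): $I^v(T)=I^w(T)$ if, for some $i\in T$,
\begin{equation}\label{eq:shift}
\Delta_iw(x)=\Delta_iv\big(x_{-i},(x_i+1)\bmod k_i\big)\quad\text{whenever }x_i<k_i.
\end{equation}
\item Symmetry (S): $I^{\sigma\circ v}(\sigma(T))=I^v(T)$ for each permutation $\sigma$ of the criteria, where $\sigma\circ v$ is the relabelled game.
\item Efficiency (E): $\sum_{i\in N}I^v(i)=\sum_{x<k_N}\big(v(x+1_N)-v(x)\big)$.
\item Recursivity (R): $I^v(T)=I^{v'}(T\setminus i)-I^{v''}(T\setminus i)$ for $t\ge2$ and $i\in T$, where $v'(x_{-i})=v(x_{-i},k)-v(0_{-i},k)$ and $v''(x_{-i})=v(x_{-i},0)$.
\end{itemize}
We have stated (I) for one criterion at a time and (R) for $t\geq 2$, which is how they are used in that paper.

\begin{theorem}[{\citealp[Theorem 3]{rgl18}}]\label{th:old}
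If all $k_i$ are equal, an index satisfying (L), (N), (I), (S), (E) and (R) coincides with $\Is$.
\end{theorem}

Conversely, $\Is$ satisfies the six axioms. For (E), this follows from Proposition~6 of the same paper, by which $\Is^v$ is the sum over $x<k_N$ of the indices $I_{Sh}$ of the classical games $A\mapsto v(x+1_A)-v(x)$. The other five can be read off (\ref{eq:Ig}) and (\ref{eq:Is}).

\section{Independence of the six axioms}\label{s:six}

We first determine how far Theorem~\ref{th:old} can be improved by deleting axioms, the set $N$ being fixed.

\begin{proposition}\label{pr:six}
Axiom (N) follows from (L) and (I). If $n\ge2$ and $k\ge2$, then for each of (L), (I), (S), (E) and (R), some index other than $\Is$ satisfies the remaining five axioms on $N$ and its subsets.
\end{proposition}

\begin{proof}[\bf Proof]
If $i\in T$ is null for $v$, then (\ref{eq:shift}) holds with $w=0$, so $I^v(T)=I^0(T)=0$.

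For (E), take $2\Is$. For (R), double $\Is^v(T)$ only when $t\ge2$. For the other three axioms, note that the numbers $I^v(i)$, with $v$ a game on the whole of $N$, do not occur in (R). We modify only these numbers, adding to $\Is^v(i)$ the quantity
\[
\psi_i(v)=\sum_{l\ne i}(Q_{il}-Q_{li}).
\]
Here $Q_{il}$ is a function, vanishing at the zero matrix, of the matrix
\[
A_{il}(e,f)=\Delta_{\{i,l\}}v(e1_i+f1_l),\qquad e,f\in[k].
\]
Any such modification preserves (N), (E) and (R). Let $v_0(x)=\min(x_1,1)\,x_2$, and consider three choices.
\begin{itemize}
\item $Q_{il}=\sum_e\big(\sum_fA_{il}(e,f)\big)^2$. Axiom (S) holds. So does (I), because (\ref{eq:shift}) only permutes the rows of $A_{il}$ and the columns of $A_{li}$. We have $\psi_1(v_0)=k^2-k$.
\item $Q_{il}=A_{il}(0,1)$. Axioms (L) and (S) hold, and $\psi_1(v_0)=1$.
\item $Q_{12}=\sum_{e,f}A_{12}(e,f)$, all other $Q_{il}$ being zero. Axioms (L) and (I) hold, and $\psi_1(v_0)=k$.
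\end{itemize}
In each case the modified index differs from $\Is$.
\end{proof}

\section{Axiomatization by subdivision}\label{s:main}

From now on the $k_i$ are arbitrary, and $L$ and $T$ are fixed. An \emph{index} is any function $J:\cG(L)\to\R$, where $J(v)$ stands for $I^v(T)$. Axioms (L), (N) and (I) keep their meaning for $J$. We denote the function $v\mapsto I_g^v(T)$ by $I_g(T)$.

Divide each interval between consecutive levels into $r$ parts, and number the new levels of attribute $i$ by $0,\ldots,rk_i$. A vector $j\in[r]^N$ specifies how new levels are rounded to old ones, and gives the refined model
\begin{equation}\label{eq:V}
V(y)=v\big(\fl{(y+j)/r}\big).
\end{equation}
The refined lattice is a union of $r^n$ translates of $L$, indexed by $q\in[r]^N$. The corresponding \emph{pieces} of $v$ are the games $v_{r,q,j}\in\cG(L)$ defined by
\[
v_{r,q,j}(x)=v(\varphi(x))-v(\varphi(0_N)),\qquad
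\varphi_i(x_i)=\fl{\frac{x_i+k_iq_i+j_i}{r}}.
\]
Each $\varphi_i$ maps $L_i$ into itself, with increments $0$ or $1$.

Fix an integer $b\ge2$, the \emph{refinement factor}. We round all attributes in the same way, and take $j$ uniformly at random in $\{h1_N:h\in[b]\}$. For $b=2$, this means that we insert midpoints and round all of them down or all of them up. The mean total index of the pieces is
\begin{equation}\label{eq:Sigma}
\Sigma J(v)=\E\sum_{q\in[b]^N}J(v_{b,q,j}).
\end{equation}

\begin{quote}
\textbf{Subdivision axiom (Sd):} For all $v,w\in\cG(L)$, if $\Sigma J(v)=\Sigma J(w)$, then $J(v)=J(w)$.
\end{quote}

The axiom is imposed for this one value of $b$. It holds in particular if $J$ satisfies the \emph{subdivision equation}
\begin{equation}\label{eq:eig}
\Sigma J=b^mJ.
\end{equation}
Since $\fl{\fl{z}/r}=\fl{z/r}$ for real $z$, pieces of pieces are pieces:
\begin{equation}\label{eq:comp}
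(v_{r,q,j})_{b,q',j'}=v_{br,\;bq+q',\;bj+j'}.
\end{equation}
Hence, if $j^1,j^2,\ldots$ are independent copies of $j$ and $j^{(p)}=\sum_{e=1}^pb^{p-e}j^e$, then
\begin{equation}\label{eq:iter}
\Sigma^pJ(v)=\E\sum_{q\in[b^p]^N}J\big(v_{b^p,q,j^{(p)}}\big),\qquad p\ge0.
\end{equation}

\begin{proposition}\label{pr:exist}
If $g(0)=0$, the index $I_g(T)$ satisfies (N), (I) and (\ref{eq:eig}). Its value at a step game $\mu_c$ is $\Pi_T\,g(d(\mu))$.
\end{proposition}

The proof uses a version of the diagonal formula of \citet{owe72}. Let $Z=\prod_{l\in M}[0,k_l)$, and for $\theta\in[0,1]^M$ define
\[
F_\theta(v)=\sum_{x_T<k_T}\int_Zg\big(\Delta_Tv(x_T,\fl{z+\theta})\big)\,dz .
\]
If $M$ is empty, the integral is omitted.

\begin{lemma}\label{le:F}
Each $F_\theta$ satisfies (N) and (I), and $F_\theta(\mu_c)=\Pi_T\,g(d(\mu))$. Moreover, for every $j\in[b]^N$,
\[
\sum_{q\in[b]^N}F_\theta(v_{b,q,j})=b^mF_{(\theta+j_M)/b}(v).
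\]
\end{lemma}

\begin{proof}[\bf Proof]
Axiom (N) and the value at $\mu_c$ follow from $g(0)=0$ and the fact that $Z$ has volume $\Pi_T$. Under (\ref{eq:shift}), $\Delta_Tw$ is a cyclic shift of $\Delta_Tv$ in the variable $x_i$, which gives (I).

Let $V$ be as in (\ref{eq:V}), with $r=b$. Putting the translates together, we get
\[
\sum_qF_\theta(v_{b,q,j})=\sum_{y_T<bk_T}\int_{bZ}g\big(\Delta_TV(y_T,\fl{z+\theta})\big)\,dz .
\]
The derivative $\Delta_TV(y)$ vanishes unless $b$ divides $y_i+j_i+1$ for all $i\in T$. This condition means that $y_i=bx_i+b-1-j_i$ with $0\le x_i<k_i$ for all $i\in T$, and in that case
\begin{equation}\label{eq:DV}
\Delta_TV(y)=\Delta_Tv\big(x_T,\fl{(y_M+j_M)/b}\big).
\end{equation}
Finally, $\fl{(\fl{z+\theta}+j_M)/b}=\fl{z/b+(\theta+j_M)/b}$, and the substitution $z=bz'$ gives the result.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:exist}]
As $z_l$ runs over $[0,k_l)$, the integer $\fl{z_l+\theta_l}$ equals $0$ on an interval of length $1-\theta_l$, equals $k_l$ on an interval of length $\theta_l$, and takes each intermediate value on an interval of length $1$. Since $\omega(x_M)=\int_0^1(1-\tau)^{\zeta(x)}\tau^{\kappa(x)}d\tau$, it follows that
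\[
I_g(T)=\int_0^1F_{\tau1_M}\,d\tau .
\]
Lemma~\ref{le:F} now gives (N), (I), the values at step games, and
\[
\Sigma I_g(T)=\frac{b^m}{b}\sum_{h\in[b]}\int_0^1F_{\frac{\tau+h}{b}1_M}\,d\tau=b^mI_g(T).\qedhere
\]
\end{proof}

Next we see what invariance yields on its own.

\begin{proposition}\label{pr:inv}
Under (I), $J(v)=J(0)$ whenever some criterion of $T$ is null for $v$, and $J(\mu_c)=J(d(\mu)u_T)$ for every step game.
\end{proposition}

\begin{proof}[\bf Proof]
For $i\in T$, let $P_iv(x)=v(x)-v(x_{-i},0)$, so that $\Delta_iP_iv=\Delta_iv$. The game
\[
w(x)=\sum_{\ell=1}^{x_i}\Delta_iv(x_{-i},\ell\bmod k_i)
\]
is related by (\ref{eq:shift}) both to $v$ and to $P_iv$. Therefore $J(v)=J(P_iv)$. If $i$ is null, then $P_iv=0$, which proves the first assertion.

Applying all the $P_i$, $i\in T$, to $\mu_c$ gives $d(\mu)u_c$, so $J(\mu_c)=J(d(\mu)u_c)$. If $c_i\ge2$, then (\ref{eq:shift}) holds for $v=d(\mu)u_c$ and $w=d(\mu)u_{c-1_i}$. We may thus lower $c$ step by step to $1_T$.
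\end{proof}

Invariance and the subdivision equation already force the weights $\omega$.

\begin{proposition}\label{pr:class}
An index $J$ satisfies (I) and (\ref{eq:eig}) if and only if $J=I_g(T)$ for some function $g:\R\to\R$ with $g(0)=0$.
\end{proposition}

We need two lemmas, which we state in a quantitative form for later use. Put
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma(r)&=\prod_{i\in T}\min(r,k_i)-\prod_{i\in T}\min\big(k_i,(2r-k_i)^+\big)\prod_{l\in M}\Big(1-\frac{k_l}{r}\Big)^+,\\
\Gamma&=\sum_{p\ge0}\gamma(b^p).
\end{split}
\end{equation}
For $r\ge\max_ik_i$ we have $0\le\gamma(r)\le\frac1r\big(\prod_{i\in T}k_i\big)\sum_{l\in M}k_l$. Hence $\gamma(r)\to0$ and $\Gamma$ is finite.

\begin{lemma}\label{le:count}
All pieces of a basic game are basic. For any $v\in\cG(L)$, $r\ge1$ and $j\in[r]^N$, the number of $q\in[r]^N$ for which $v_{r,q,j}$ is not basic is at most $r^m\gamma(r)$. Equality holds if $v$ is strictly increasing.
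\end{lemma}

\begin{proof}[\bf Proof]
A null criterion stays null in every piece. A piece of $\mu_c$ depends on $x$ only through the conditions $\varphi_i(x_i)\ge c_i$, $i\in T$. If one of them does not depend on $x_i$, then $i$ is null. Otherwise each has the form $x_i\ge c_i'$ with $1\le c'_i\le k_i$, and the piece is a step game.

Now let $v$ be arbitrary. The number of jumps of $\varphi_i$ is
\[
\nu_i=\fl{\frac{k_i(q_i+1)+j_i}{r}}-\fl{\frac{k_iq_i+j_i}{r}}.
\]
It equals $\fl{k_i/r}$ or $\lceil k_i/r\rceil$, and its sum over $q_i\in[r]$ is $k_i$. Thus $\nu_i\ge1$ for $\min(r,k_i)$ values of $q_i$, and $\nu_i=0$ for $(r-k_i)^+$ values. The number of values with $\nu_i=1$ is $k_i$ if $r\ge k_i$, is $2r-k_i$ if $k_i/2\le r<k_i$, and is $0$ if $r<k_i/2$. In all cases it is $\min(k_i,(2r-k_i)^+)$.

The piece is basic in each of the following two cases:
\begin{enumerate}
\item[(a)] $\nu_i=0$ for some $i\in T$;
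\item[(b)] $\nu_i=1$ for all $i\in T$, and $\nu_l=0$ for all $l\in M$.
\end{enumerate}
By the counts above, exactly $r^m\gamma(r)$ vectors $q$ fall under neither case.

If $v$ is strictly increasing, then for each $i\in N$ the derivative $\Delta_iv_{r,q,j}$ is nonzero for exactly $\nu_i$ values of $x_i$. For a step game, this number of values is at most one when $i\in T$ and zero when $i\in M$. So the piece is basic only in cases (a) and (b).
\end{proof}

Call a class $\cC\subseteq\cG(L)$ \emph{closed} if, together with a game, it contains all the pieces that occur in (\ref{eq:Sigma}). The operator $\Sigma$ then acts on functions defined on $\cC$.

\begin{lemma}\label{le:est}
Let $\cC$ be closed, and let $D:\cC\to\R$ vanish at the basic games of $\cC$. If $|D-b^{-m}\Sigma D|\le\varepsilon$ on $\cC$, then $|D|\le\Gamma\varepsilon$ on $\cC$.
\end{lemma}

\begin{proof}[\bf Proof]
Fix $v\in\cC$ and put $S_p=b^{-pm}\Sigma^pD(v)$, so that $S_0=D(v)$. By the first part of Lemma~\ref{le:count}, the function $D-b^{-m}\Sigma D$ vanishes at basic games. By (\ref{eq:iter}) and the second part,
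\[
|S_p-S_{p+1}|=b^{-pm}\big|\Sigma^p(D-b^{-m}\Sigma D)(v)\big|\le\gamma(b^p)\,\varepsilon .
\]
A piece of $v$ is determined by a map $\varphi:L\to L$, so $v$ has only finitely many distinct pieces. Let $B$ bound $|D|$ on those that lie in $\cC$. The same count gives $|S_p|\le B\gamma(b^p)$, which tends to $0$. Summing the differences proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:class}]
Sufficiency is part of Proposition~\ref{pr:exist}. Conversely, (\ref{eq:eig}) at the zero game reads $b^nJ(0)=b^mJ(0)$, so $J(0)=0$. Define $g(\alpha)=J(\alpha u_T)/\Pi_T$. By Propositions~\ref{pr:exist} and~\ref{pr:inv}, the function $D=J-I_g(T)$ vanishes at basic games and satisfies (\ref{eq:eig}). Lemma~\ref{le:est} with $\varepsilon=0$ gives $D=0$.
\end{proof}

The choice $g(\alpha)=|\alpha|$, for instance, measures interaction regardless of its sign (compare the absolute index of \citealp{rgl20}). A last axiom selects the signed index.

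\begin{quote}
\textbf{Unanimity axiom (U):} $J(\alpha u_T)=\alpha\,\Pi_T$ for all $\alpha\in\R$.
\end{quote}

The factor $\Pi_T$ only fixes the unit, in agreement with (\ref{eq:Is}). Once (U) is assumed, equation (\ref{eq:eig}) need not be postulated.

\begin{theorem}\label{th:main}
Let $k_1,\ldots,k_n\ge1$, $b\ge2$ and $\emptyset\ne T\subseteq N$. A function $J:\cG(L)\to\R$ satisfies (I), (Sd) and (U) if and only if
\[
J(v)=\Is^v(T)\qquad\text{for all }v\in\cG(L).
\]
If $T\ne N$, the three axioms are independent.
\end{theorem}

\begin{proof}[\bf Proof]
By Proposition~\ref{pr:exist}, $\Is(T)$ satisfies the axioms. Conversely, let $J$ satisfy them. By (U) and Propositions~\ref{pr:exist} and~\ref{pr:inv}, $J$ agrees with $\Is(T)$ at all basic games. The pieces of $\alpha u_T$ are basic by Lemma~\ref{le:count}, and $\Is(T)$ satisfies (\ref{eq:eig}). Hence
\[
\Sigma J(\alpha u_T)=b^m\alpha\,\Pi_T\qquad\text{for all }\alpha\in\R.
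\]
Given $v$, choose $\alpha$ such that $\Sigma J(v)=b^m\alpha\,\Pi_T$. Then (Sd) and (U) give
\[
J(v)=J(\alpha u_T)=\alpha\,\Pi_T=b^{-m}\Sigma J(v).
\]
So $J$ satisfies (\ref{eq:eig}). Lemma~\ref{le:est}, applied to $J-\Is(T)$ with $\varepsilon=0$, yields $J=\Is(T)$.

Suppose that $T\ne N$. The index $2\Is(T)$ satisfies (I) and (Sd). If $T'\ne T$ has $t$ elements, then $\Is(T)+\Is(T')$ satisfies (\ref{eq:eig}), hence (Sd). It also satisfies (U), because $T'$ contains a criterion that is null for $u_T$. Both indices clearly differ from $\Is(T)$. Finally, the index $v\mapsto\Pi_T\sum_{x_T<k_T}\Delta_Tv(x_T,0_M)$ satisfies (I) and (U). It vanishes at $u_N$, where $\Is(T)$ is positive.
\end{proof}

\section{Characterization of the linear indices}\label{s:lin}

Axioms (L) and (Sd) mention neither a coalition nor a derivative. For a suitable refinement factor, they nevertheless produce the whole family of interaction indices, sorted by order. When all $k_i$ equal $k\ge2$ one may take $b=k$, and for classical games any $b$ will do.

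\begin{theorem}\label{th:lin}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Each $k_i$ divides a power of $b$.
\item[(ii)] The functions on $\cG(L)$ satisfying (L) and (Sd) are exactly those of the form
\[
J=\sum_{S\subseteq N,\ |S|=s}\alpha_S\,\Is(S),\qquad s\in\{1,\ldots,n\},\quad\alpha_S\in\R .
\]
\end{enumerate}
When they hold, $\Is(T)$ is the only index satisfying (L), (N), (Sd) and $J(u_T)=\Pi_T$.
\end{theorem}

\begin{proof}[\bf Proof]
By Proposition~\ref{pr:exist}, a combination as in (ii) satisfies $\Sigma J=b^{n-s}J$, and therefore (Sd).

Assume (i), and let $J\ne0$ satisfy (L) and (Sd). The function $\Sigma J$ is linear, and (Sd) with $w=0$ shows that its kernel is contained in that of $J$. Hence $\Sigma J=\lambda J$ for some $\lambda\ne0$. To each $v$ associate the classical game
\[
\bar v(A)=\sum_{y<k_N}\big(v(y+1_A)-v(y)\big),\qquad A\subseteq N.
\]
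We claim that $\bar v=0$ implies $J(v)=0$. Take $r=b^p$ divisible by all $k_i$, and write $q_i=(r/k_i)y_i+q_i'$ with $y_i\in[k_i]$ and $q_i'\in[r/k_i]$. Then
\[
\varphi_i(x_i)=y_i+\fl{(x_i+k_iq_i'+j_i)/r},
\]
and the last term is $0$ or $1$. So for fixed $q'$ and $j$ we have $\varphi(x)=y+1_{A(x)}$, where the set $A(x)$ does not depend on $y$. Consequently
\[
\sum_{y<k_N}v_{r,q,j}(x)=\bar v(A(x))-\bar v(A(0_N)).
\]
If $\bar v=0$, then $\sum_qv_{r,q,j}=0$ for every $j$. By (\ref{eq:iter}) and linearity, $\lambda^pJ(v)=0$, which proves the claim.

Thus $J$ belongs to the space $W$ of linear functions vanishing on the kernel of $v\mapsto\bar v$, and $\dim W\le2^n-1$. The claim applies also to the $2^n-1$ functions $\Is(S)$, $S\ne\emptyset$. They are linearly independent, because
\begin{equation}\label{eq:tri}
\Is^{u_A}(S)=0\ \text{ unless }S\subseteq A,\qquad \Is^{u_S}(S)=\Pi_S\ne0 .
\end{equation}
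So they form a basis of $W$ consisting of eigenvectors of $\Sigma$, with eigenvalues $b^{n-s}$. The expansion of $J$ in this basis involves only sets with $b^{n-s}=\lambda$. This proves (ii).

If (i) fails, some prime $\pi$ divides some $k_i$ and does not divide $b$. Let $\chi$ be the indicator function of the multiples of $\pi$, let $G(\ell)=\chi(\ell+1)-\chi(\ell)$, and put
\[
J(v)=\sum_{x<k_N}G(x_i)\,\Delta_Nv(x).
\]
This function is linear, and $J(u_N)=-1$. Since $k_i$ is a period of $G$, the computation leading to (\ref{eq:DV}), with $T=N$, gives
\[
\Sigma J(v)=\frac1b\sum_{x<k_N}\Delta_Nv(x)\sum_{h\in[b]}G(bx_i+b-1-h).
\]
The inner sum is $\chi(bx_i+b)-\chi(bx_i)=G(x_i)$. Hence $\Sigma J=J/b$, and (Sd) holds. As $1/b$ is not among the numbers $b^{n-s}$, statement (ii) fails.

For the last assertion, expand $J$ as in (ii). By (\ref{eq:tri}), $J(u_S)=\alpha_S\Pi_S$ when $|S|=s$, so (N) forces $\alpha_S=0$ unless $S\supseteq T$. Since $J(u_T)\ne0$, we also have $\alpha_S\ne0$ for some $S\subseteq T$. Therefore $s=t$ and $J=\alpha_T\Is(T)$, and the value at $u_T$ gives $\alpha_T=1$.
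\end{proof}

\section{Restricted domains and stability}\label{s:stab}

In applications an index may be defined only for the monotone games, or only for the monotone games with values in $\{0,1\}$. Both classes are closed. So is the finite class formed by one game and its iterated pieces. On any closed class, the values at basic games and the subdivision equation determine the index, and the worst effect of an error in the equation can be computed.

\begin{theorem}\label{th:stab}
Let $\cC$ be a closed class and $\varepsilon\ge0$. Suppose that $J:\cC\to\R$ satisfies (N), that $J(\mu_c)=\Pi_T\,d(\mu)$ for the step games in $\cC$, and that $|J-b^{-m}\Sigma J|\le\varepsilon$ on $\cC$. Then, with $\Gamma$ as in (\ref{eq:gamma}),
\[
|J(v)-\Is^v(T)|\le\Gamma\varepsilon\qquad\text{for all }v\in\cC .
\]
There is such a $J$ for which equality holds at every strictly increasing game of $\cC$. If $b=2$, all $k_i$ equal $k$, and $t<n$, then
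\[
\log_2(n-t)-3\le\Gamma/k^t\le\log_2(n-t)+5 .
\]
\end{theorem}

\begin{proof}[\bf Proof]
The bound is Lemma~\ref{le:est} applied to $J-\Is(T)$. To attain it, let $X$ be the indicator function of the games that are not basic, and put
\[
H=\sum_{p\ge0}b^{-pm}\Sigma^pX .
\]
By (\ref{eq:iter}) and Lemma~\ref{le:count}, the series converges, $H$ vanishes at basic games, and $H=\Gamma$ at strictly increasing games. Moreover $H-b^{-m}\Sigma H=X$. Hence $J=\Is(T)+\varepsilon H$ has the required properties.

It remains to estimate $\Gamma$, with $r$ running over the powers of $2$. For $r<k$ we have $0\le\gamma(r)\le r^t$, so these terms contribute between $0$ and $2$ to $\Gamma/k^t$. For $r\ge k$ we have $\gamma(r)/k^t=1-(1-k/r)^m$. Since $(1-k/r)^m\le e^{-mk/r}\le r/(mk)$, this gives
\[
1-\frac{r}{mk}\le\frac{\gamma(r)}{k^t}\le\min\Big(1,\frac{mk}{r}\Big).
\]
So the terms with $r\ge mk$ contribute between $0$ and $2$. If $\rho$ is the number of powers of $2$ in $[k,mk)$, the remaining terms contribute between $\rho-2$ and $\rho$. We conclude by noting that $|\rho-\log_2m|\le1$.
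\end{proof}

\begin{remark}
For $\cC=\cG(L)$, the two hypotheses on basic games follow from (I) and (U), by Proposition~\ref{pr:inv}. The bound therefore holds under these two axioms as well. We do not claim that $\Gamma$ is still optimal in that case.
\end{remark}

\section{Rounding rules and the Choquet integral}\label{s:round}

The Shapley weights came from rounding all attributes together. Every other rounding rule also has exactly one index.

\begin{theorem}\label{th:round}
In (\ref{eq:Sigma}), let $j$ have an arbitrary distribution on $[b]^N$. Put $\Theta=\sum_{p\ge1}b^{-p}j^p$, where the $j^p$ are independent copies of $j$. The unique index satisfying (I), (U) and the corresponding axiom (Sd) is
\[
J^*(v)=\sum_{\substack{x\in L\\x_T<k_T}}\E\Bigg[\prod_{\substack{l\in M\\x_l=0}}(1-\Theta_l)\prod_{\substack{l\in M\\x_l=k_l}}\Theta_l\Bigg]\Delta_Tv(x).
\]
\end{theorem}

\begin{proof}[\bf Proof]
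Take $g$ to be the identity. The interval lengths found in the proof of Proposition~\ref{pr:exist} show that $J^*=\E F_{\Theta_M}$. If $j$ is independent of $\Theta$, then $(\Theta+j)/b$ has the same distribution as $\Theta$. By Lemma~\ref{le:F}, $J^*$ satisfies (I), (U) and (\ref{eq:eig}), and it agrees with $\Is(T)$ at basic games. The distribution of $j$ plays no role in (\ref{eq:iter}), Proposition~\ref{pr:inv}, or Lemmas~\ref{le:count} and~\ref{le:est}. The uniqueness proof of Theorem~\ref{th:main} therefore applies with $J^*$ in place of $\Is(T)$.
\end{proof}

If $j$ is uniform on $[b]^N$, the attributes are rounded independently. The $\Theta_l$ are then independent and uniform on $[0,1]$, and the weights are $2^{-\zeta(x)-\kappa(x)}$. For classical games this is the Banzhaf interaction index; see \citet{rgl18b} for a multichoice treatment based on linearity, symmetry and 2-efficiency. In our axiomatization, the Shapley and Banzhaf weights differ only in whether the attributes are rounded together or independently.

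\medskip

Rounding together is tied to the continuous model used by \citet{rgl18}. Indeed, the Choquet integral with respect to $v$ can be written as
\[
C_v(z)=\int_0^1v\big(\fl{z+\tau1_N}\big)\,d\tau .
\]
For $z=y/b$ with $y$ integral, this is the mean of $v(\fl{(y+h1_N)/b})$ over $h\in[b]$. Thus for a linear $J$, the number $\Sigma J(v)$ of Section~\ref{s:main} is the total index of the $b^n$ blocks of $C_v$ sampled with mesh $1/b$, each block being normalized to vanish at its origin. Under condition (i) of Theorem~\ref{th:lin}, the combinations of interaction indices of a common order are the only linear indices that this resampling preserves up to a nonzero factor.

\end{document}
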